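\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{algo}{Algorithm}
\newcommand{\R}{\mathbb R}
\newcommand{\T}{\mathrm T}
\newcommand{\prox}{\operatorname{prox}}
\newcommand{\Sub}{\operatorname{SubOpt}}
\newcommand{\Slide}{\mathsf{Slide}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\xs}{x^\star}
\newcommand{\ls}{\lambda^\star}
\newcommand{\gs}{g^\star}
\newcommand{\bp}{\mathbf p}
\newcommand{\bs}{\mathbf s}
\newcommand{\bu}{\mathbf u}
\newcommand{\bv}{\mathbf v}
\newcommand{\bz}{\mathbf z}
\newcommand{\bfe}{\mathbf e}
\allowdisplaybreaks

\title{Sharp Orders and Exact Constants in the Complexity of\\ Composite Optimization with a Surjective Linear Map}
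\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider $\min_x f(x)+h(Ax-b)$, where $f$ is $L$-smooth, $h$ is convex and proximable, and $A$ has full row rank and condition number $\kappa_A$. Zhu, Chen, Zhang and Wen determined the first-order complexity of this problem up to logarithmic factors. For convex $f$ we determine it together with its leading constant. If $\kappa_A\ge2$, the optimal number of iterations of a linear span method is $(1+o(1))\frac{\pi}{4\sqrt2}\kappa_AD\sqrt{L/\epsilon}$, where $D$ is the initial distance. If $f$ is also strongly convex with condition number $\kappa_f\ge4$, the optimal contraction factor is exactly $(\kappa_A\sqrt{\kappa_f}-1)/(\kappa_A\sqrt{\kappa_f}+1)$. For strongly convex, convex and non-convex $f$ we also give methods with no extra logarithmic factors, whose gradient counts do not depend on $A$. One additive logarithm remains in their matrix and proximal counts, and we prove that it is necessary.
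\end{abstract}

\section{Introduction}
We ask how many oracle calls are needed to solve
\begin{equation}\label{prob}
\min_{x\in\R^n}\ F(x):=f(x)+h(Ax-b).
\end{equation}
Here $\nabla f$ is $L$-Lipschitz, $h$ is proper, closed and convex on $\R^m$, and $\mu_A^2I\preceq AA^\T\preceq L_A^2I$ with $\mu_A>0$. We write $\kappa_A=L_A/\mu_A$, and $\kappa_f=L/\mu$ when $f$ is $\mu$-strongly convex. Linear equations, conic inequalities and norm penalties all have this form. A method may evaluate $\nabla f$, multiply by $A$, multiply by $A^\T$, or evaluate a proximal operator of $h$. Its \emph{gradient cost} is the number of calls of the first kind. Its \emph{coupling cost} is the largest of the other three counts.

Our starting point is the work of Zhu, Chen, Zhang and Wen \cite{ZCZW}. With $\mathsf N$ as in Table~\ref{tab}, they prove an upper bound $\tilde O(\kappa_A\mathsf N)$ on both costs and a lower bound $\Omega(\kappa_A\mathsf N)$ on the number of iterations. They leave the logarithmic gap as an open problem. We close this gap, and in the two convex settings we also close the gap between the constants.

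\medskip\noindent\textbf{Contribution.}
The problem classes are defined in Section~\ref{sec:classes}, and linear span algorithms in Section~\ref{sec:span}. The parameters $D$, $\Delta$ and $G$ bound the initial distance, objective gap and gradient, and $\rho$ is the penalty parameter of the convex accuracy measure. Let $N^\star(\epsilon)$ be the least $N$ such that some linear span algorithm reaches accuracy $\epsilon$ on the whole class with at most $N$ calls to each of the four oracles.

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{2}
\begin{tabular}{c|c|c|c}
\hline\hline
Setting & $\mathsf N$ & $\Gamma$ & $N^\star(\epsilon)$ as $\epsilon\to0$\\ \hline\hline
Strongly convex & $\sqrt{\kappa_f}\log(D/\epsilon)$ & $G/(LD)$ &
$\log(D/\epsilon)\Big/\log\dfrac{\kappa_A\sqrt{\kappa_f}+1}{\kappa_A\sqrt{\kappa_f}-1}+O(1)$\\ \hline
Convex & $D\sqrt{L/\epsilon}$ & $\rho\mu_A/(LD)$ &
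$(1+o(1))\dfrac{\pi}{4\sqrt2}\,\kappa_AD\sqrt{L/\epsilon}$\\ \hline
Non-convex & $L\Delta/\epsilon^2$ & $G/\sqrt{2L\Delta}$ & $\Theta(\kappa_AL\Delta/\epsilon^2)$\\
\hline\hline
\end{tabular}
\caption{The optimal gradient cost is $\Theta(\mathsf N)$ and the optimal coupling cost is $\Theta(\kappa_A(\mathsf N+\log\Gamma))$.}
\label{tab}
\end{table}

\begin{theorem}\label{main}
Let $\kappa_A\ge2$, and let $\kappa_f\ge4$ in the strongly convex case.
\begin{enumerate}
\item[(a)] Let $\epsilon$ be at most a small universal multiple of $D$, $LD^2$ or $\sqrt{L\Delta}$ in the three settings, respectively. Then one algorithm has gradient cost $O(\mathsf N)$ and coupling cost $O(\kappa_A(\mathsf N+\log\Gamma))$. Every linear span algorithm has gradient cost $\Omega(\mathsf N)$ and coupling cost $\Omega(\kappa_A(\mathsf N+\log\Gamma))$. The hidden constants are universal.
\item[(b)] If the class is fixed and $\epsilon\to0$, then $N^\star(\epsilon)$ is given by the last column of Table~\ref{tab}. In the first two rows, the lower bound holds for each of the three coupling oracles even if all other calls are free.
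\end{enumerate}
\end{theorem}

The exact constants rest on three constructions.
\begin{itemize}
\item A lifting moves the conditioning of $A$ into the objective without loss. The proximal step that the lifted problem requires for $f$ is replaced, also without loss, by one gradient call.
\item For convex $f$, we apply Peaceman--Rachford reflections in a frame that turns through a right angle during the run. This produces the factor $\pi$.
\item The matching hard instance is a discrete obstacle problem whose constraints are all active at the solution.
\end{itemize}

\noindent\textbf{Related works.}
For strongly convex $f$ and equality constraints, Salim et al.\ \cite{Salim} obtain optimal orders for both costs by Chebyshev acceleration. Kovalev and Borodich \cite{KB} separate the oracle costs for smooth bilinear saddle problems. With a proximable dual term, Li and Li \cite{LL} analyze an inexact dual method, and Li and Grigas \cite{LG} attain a linear rate of optimal order without inner loops. Thus the order of the strongly convex rate is already known. In that setting our contributions are the exact factor and the simultaneous bounds of Theorem~\ref{main}(a) for general $h$.

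The splitting methods of \cite{CSR,SCR} need $O((\kappa_A\sqrt{\kappa_f}+\kappa_A^2)\log(1/\epsilon))$ iterations, each with one gradient call. For convex $f$, \cite{CSR} also proves an $O(1/k^2)$ rate. For non-convex $f$, Sun and Hong \cite{SH} treat consensus constraints, and the method of Liu, Lin and Xu \cite{LLX} is optimal up to a logarithmic factor.

Exact constants are known when $A=I$: see \cite{JDR,DT,UTDT} for gradient access to $f$, and \cite{GB,BR} for linear rates of Peaceman--Rachford splitting with proximal access. We know of no earlier determination of the leading constant for \eqref{prob} in terms of $\kappa_A$. Borrowed techniques are credited where they are used.

\medskip\noindent\textbf{Organization.}
Section~\ref{sec:pre} collects definitions and a subroutine. Section~\ref{sec:upper} proves the upper bounds in Theorem~\ref{main}(a), and Section~\ref{sec:lower} proves all lower bounds. Section~\ref{sec:exact} gives the methods that attain the exact constants.

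\medskip\noindent\textbf{Notations.}
Norms are Euclidean, $\phi^*$ is the conjugate of $\phi$, and $\mathbb I_S$ is the indicator function of $S$. In the strongly convex case we put $\chi=\kappa_A\sqrt{\kappa_f}$ and $q=(\chi-1)/(\chi+1)$.

\section{Preliminaries}\label{sec:pre}
\subsection{Basic facts and definitions}
Put
\[
H(x)=h(Ax-b),\qquad \varphi(\lambda)=h^*(\lambda)+\ip b\lambda,\qquad \ell(x,\lambda)=\ip{Ax}\lambda-\varphi(\lambda).
\]
Then $H=\sup_\lambda\ell(\cdot,\lambda)$. By Moreau's identity, a proximal step for $\varphi$ costs one for $h$. Since $A$ is onto, $\partial H(x)=A^\T\partial h(Ax-b)$. Hence there is a unique $\hat\lambda=\hat\lambda(v,\eta)$ with
\[
\prox_{\eta H}(v)=v-\eta A^\T\hat\lambda .
\]
It minimizes $\theta+\varphi$, where $\theta(\lambda)=\frac1{2\eta}\|v-\eta A^\T\lambda\|^2$. The map $v\mapsto\eta A^\T\hat\lambda(v,\eta)$ is nonexpansive.

Now let $f$ be convex and let $\xs$ solve \eqref{prob}. Write $F^\star=F(\xs)$, $\gs=\nabla f(\xs)$ and $p^\star=\xs-\gs/L$. Let $\ls\in\partial h(A\xs-b)$ satisfy $A^\T\ls=-\gs$. Then
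\begin{equation}\label{breg}
f(x)+\ell(x,\ls)-F^\star=f(x)-f(\xs)-\ip{\gs}{x-\xs}\ge\tfrac1{2L}\|\nabla f(x)-\gs\|^2 .
\end{equation}
The function $f^*-\frac1{2L}\|\cdot\|^2$ is closed and convex. Its conjugate $\psi$ satisfies
\begin{equation}\label{psi}
f(x)=\min_p\big\{\psi(p)+\tfrac L2\|x-p\|^2\big\},\qquad \prox_{\psi/L}(x)=x-\nabla f(x)/L .
\end{equation}
We use the following reparametrization of the forward--backward envelope \cite{PB}:
\[
\hat F=\psi+H_L,\qquad H_L(v)=\min_x\big\{H(x)+\tfrac L2\|x-v\|^2\big\}=\max_\lambda\big\{\ell(v,\lambda)-\tfrac1{2L}\|A^\T\lambda\|^2\big\}.
\]
The maximum is attained at $\hat\lambda(v,1/L)$, and $H_L$ is convex and $L$-smooth with gradient $A^\T\hat\lambda(v,1/L)$. We have $\hat F(p^\star)=F^\star$, $\gs\in\partial\psi(p^\star)$ and $\nabla H_L(p^\star)=-\gs$. Therefore
\begin{equation}\label{env}
\hat F(v)-F^\star\ge\tfrac1{2L}\|A^\T(\hat\lambda(v,1/L)-\ls)\|^2 .
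\end{equation}

\subsection{Problem classes and suboptimality measures}\label{sec:classes}
The starting point is $x_0=0$, the dimensions are arbitrary, and the class parameters are known. We follow \cite{ZCZW}.
\begin{itemize}
\item \emph{Strongly convex case.} We assume $\|\xs\|\le D$ and measure the error by $\|x-\xs\|$.
\item \emph{Convex case.} We assume $\|\xs\|\le D$ for some solution. The error is
\[
\Sub_{\mathsf C}(x)=f(x)+\sup_{\|\lambda\|\le\rho}\ell(x,\lambda)-F^\star .
\]
If $h=\mathbb I_S$, the supremum equals $\rho\operatorname{dist}(Ax-b,S)$.
\item \emph{Non-convex case.} We assume $F(0)-\inf F\le\Delta$ and put $D=\sqrt{2\Delta/L}$. The error is $\Sub_{\mathsf{NC}}(x)=L\|x-\mathcal T(x)\|$, where $\mathcal T(x)=\prox_{H/(2L)}(x-\frac1{2L}\nabla f(x))$. (The proximal parameter is printed as $1/L$ in \cite{ZCZW}. Their proof requires $1/(2L)$.)
\end{itemize}
In every case we add the assumption $\|\nabla f(0)\|\le G$, where $G\ge LD$. A valid $G$ is known after one gradient call. Proposition~\ref{logs} shows that without such a bound the complexity is infinite.

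For convex $f$ we have $\mu_A\|\ls\|\le\|\gs\|\le G+LD$. We take $\rho\ge2(G+LD)/\mu_A$, so that the condition $\rho\ge2\|\ls\|$ of \cite{ZCZW} holds throughout the class. Decreasing $\rho$ can only decrease the error.

\subsection{An accelerated dual subroutine}
Fix $T=\lceil16\kappa_A\rceil$ and $\beta=2L_A^2/(T(T+1))\le\mu_A^2/128$. The subroutine performs $T$ steps of the accelerated method of \cite{AT} on $\theta+\varphi$. It has coupling cost $O(\kappa_A)$ and does not call $\nabla f$.

\begin{algo}[$\Slide(v,\eta,u)$]
Set $u_0=\bar\lambda_0=u$. For $t=1,\dots,T$, let $\alpha_t=2/(t+1)$, $\gamma_t=t/(2\eta L_A^2)$ and
\[
\nu_t=(1-\alpha_t)\bar\lambda_{t-1}+\alpha_tu_{t-1},\quad
u_t=\prox_{\gamma_t\varphi}(u_{t-1}-\gamma_t\nabla\theta(\nu_t)),\quad
\bar\lambda_t=(1-\alpha_t)\bar\lambda_{t-1}+\alpha_tu_t .
\]
Return $\tilde\lambda=\sum_t\gamma_t\nu_t/\sum_t\gamma_t$, $u^+=u_T$, $\tilde z=v-\eta A^\T\tilde\lambda$ and $\bar z=v-\eta A^\T\bar\lambda_T$.
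\end{algo}

\begin{lemma}\label{slide}
Let $\hat\lambda=\hat\lambda(v,\eta)$.
\begin{enumerate}
\item[(a)] $\|A^\T(\tilde\lambda-\hat\lambda)\|\le\frac18\|A^\T(u-\hat\lambda)\|$ and $\|u^+-\hat\lambda\|\le\|u-\hat\lambda\|$.
\item[(b)] If $v=z-\eta g$, then for all $x$ and $\lambda$,
\begin{multline*}
\eta\big[\ip g{\tilde z-x}+\ell(\tilde z,\lambda)-H(x)\big]+\tfrac12\|\tilde z-z\|^2+\tfrac12\|\bar z-x\|^2\\
\le\tfrac12\|z-x\|^2+\beta\eta^2\big(\|u-\lambda\|^2-\|u^+-\lambda\|^2\big).
\end{multline*}
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\Sigma_t=\sum_{i\le t}\gamma_i$. Then $\alpha_t=\gamma_t/\Sigma_t$, $\eta L_A^2\Sigma_t\alpha_t^2\le1$ and $1/(2\Sigma_T)=\beta\eta$. The linearization of $\theta$ at $\nu_t$ is $\theta_t(\lambda)=\theta(\lambda)-\frac\eta2\|A^\T(\lambda-\nu_t)\|^2$. Smoothness and convexity, followed by the optimality of $u_t$, give
\begin{align*}
\Sigma_t(\theta+\varphi)(\bar\lambda_t)-\Sigma_{t-1}(\theta+\varphi)(\bar\lambda_{t-1})
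&\le\gamma_t(\theta_t+\varphi)(u_t)+\tfrac12\|u_t-u_{t-1}\|^2\\
&\le\gamma_t(\theta_t+\varphi)(\lambda)+\tfrac12\|u_{t-1}-\lambda\|^2-\tfrac12\|u_t-\lambda\|^2,
\end{align*}
where the term with $\Sigma_0$ is omitted. Summing and using Jensen's inequality, we obtain
\begin{equation}\label{inner}
(\theta+\varphi)(\bar\lambda_T)-(\theta+\varphi)(\lambda)+\tfrac\eta2\|A^\T(\tilde\lambda-\lambda)\|^2\le\beta\eta\big(\|u-\lambda\|^2-\|u^+-\lambda\|^2\big).
\end{equation}
Taking $\lambda=\hat\lambda$ proves (a). For (b), apply the identity
\[
(\theta+\varphi)(\lambda)=-\ell(x,\lambda)+\tfrac1{2\eta}\big(\|x-v+\eta A^\T\lambda\|^2-\|x-v\|^2+\|v\|^2\big)
\]
at $(x,\bar\lambda_T)$ and at $(\tilde z,\lambda)$. The left side of \eqref{inner} becomes
\[
\ell(\tilde z,\lambda)-\ell(x,\bar\lambda_T)+\tfrac1{2\eta}\big(\|\bar z-x\|^2+\|\tilde z-v\|^2-\|x-v\|^2\big).
\]
Now substitute $v=z-\eta g$ and use $\ell(x,\bar\lambda_T)\le H(x)$.
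\end{proof}

Let $\Slide^J(v,\eta)$ be the last $\tilde\lambda$ of $J$ successive calls. The first call starts from $u=0$, and each later call starts from the preceding $\tilde\lambda$. By Lemma~\ref{slide}(a),
\begin{equation}\label{repeat}
\|A^\T(\Slide^J(v,\eta)-\hat\lambda)\|\le8^{-J}\|A^\T\hat\lambda\| .
\end{equation}

\section{Upper bounds}\label{sec:upper}
\subsection{Convex and strongly convex cases: Intuition}
Solving every subproblem accurately costs a logarithm per outer step. We instead call $\Slide$ once per gradient and let its errors telescope, as in primal--dual sliding \cite{LOZ}. Acceleration makes the weights $\eta_k^2$ in Lemma~\ref{slide}(b) increase, so the sum does not telescope by itself. The smoothness of $f$, however, leaves a surplus that controls $\|A^\T(\tilde\lambda_k-\ls)\|^2$. By mixing $\tilde\lambda_k$ into the next starting multiplier, we let this surplus pay for the increase.

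\begin{algo}\label{outer}
Given $x_0$ and $u_0$, set $z_0=x_0$, $\eta_k=k/(4L)$ and $W_k=\sum_{i\le k}\eta_i=k(k+1)/(8L)$. For $k\ge1$, compute
\begin{align*}
&y_k=(W_{k-1}x_{k-1}+\eta_kz_{k-1})/W_k,\qquad g_k=\nabla f(y_k),\\
&(\tilde\lambda_k,u_k^+,\tilde z_k,z_k)=\Slide(z_{k-1}-\eta_kg_k,\ \eta_k,\ u_{k-1}),\\
&x_k=(W_{k-1}x_{k-1}+\eta_k\tilde z_k)/W_k,\qquad u_k=\big(k^2u_k^++(2k+1)\tilde\lambda_k\big)/(k+1)^2 .
\end{align*}
\end{algo}

\subsection{Convex and strongly convex cases: Analysis}
\begin{proposition}\label{acc}
Let $f$ be convex, $\|x_0-\xs\|\le R$ and $\beta\|u_0-\ls\|^2\le L^2R^2$. Then for all $k\ge1$ and all $\lambda$,
\begin{equation}\label{gap}
f(x_k)+\ell(x_k,\lambda)-F^\star\le\frac{5LR^2}{k^2}+\frac{\|A^\T(\lambda-\ls)\|^2}{64L}.
\end{equation}
Moreover, $\beta\|u_k-\ls\|^2\le10L^2R^2/k^2$ and $\|x_k-\xs\|\le3R$.
\end{proposition}
\begin{proof}
Fix $\lambda\in\operatorname{dom}\varphi$ and put
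\[
V_k=W_k\big(f(x_k)+\ell(x_k,\lambda)-F^\star\big)+\tfrac12\|z_k-\xs\|^2+\beta\eta_{k+1}^2\|u_k-\lambda\|^2 .
\]
Let $V_k^+$ be the same expression with last term $\beta\eta_k^2\|u_k^+-\lambda\|^2$. We have $L\eta_k^2\le W_k/2$ and $f(y_k)+\ip{g_k}{\xs-y_k}\le f(\xs)-\frac1{2L}\|g_k-\gs\|^2$. Smoothness and convexity therefore give
\[
W_kf(x_k)\le W_{k-1}f(x_{k-1})+\eta_k\big[f(\xs)+\ip{g_k}{\tilde z_k-\xs}-\tfrac1{2L}\|g_k-\gs\|^2\big]+\tfrac14\|\tilde z_k-z_{k-1}\|^2 .
\]
Add Lemma~\ref{slide}(b) with $x=\xs$. Since $\ell(\cdot,\lambda)$ is affine, we get
\begin{equation}\label{step}
V_k^++\tfrac{\eta_k}{2L}\|g_k-\gs\|^2+\tfrac14\|\tilde z_k-z_{k-1}\|^2\le V_{k-1}.
\end{equation}
Now $A^\T(\tilde\lambda_k-\ls)=(z_{k-1}-\tilde z_k)/\eta_k-(g_k-\gs)$ and $\eta_k\ge1/(4L)$. By the Cauchy--Schwarz inequality, the two squared terms in \eqref{step} sum to at least $\frac{\eta_k\mu_A^2}{18L}\|\tilde\lambda_k-\ls\|^2$. On the other hand, the definition of $u_k$ gives
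\[
V_k-V_k^+\le\beta(\eta_{k+1}^2-\eta_k^2)\|\tilde\lambda_k-\lambda\|^2\le\tfrac{3\beta\eta_k}{2L}\big(\|\tilde\lambda_k-\ls\|^2+\|\lambda-\ls\|^2\big).
\]
As $3\beta/2\le\mu_A^2/18$, it follows that $V_k\le V_{k-1}+\frac{3\beta\eta_k}{2L}\|\lambda-\ls\|^2$. Also $V_0\le\frac58R^2+\frac\beta{8L^2}\|\lambda-\ls\|^2$. Hence
\[
V_k\le\tfrac58R^2+\tfrac{2\beta W_k}L\|\lambda-\ls\|^2\qquad(k\ge1),
\]
which proves \eqref{gap}.

For $\lambda=\ls$, all terms of $V_k$ and $V_k^+$ are nonnegative by \eqref{breg}. This gives the bound on $u_k$. It also gives $\|z_{k-1}-\xs\|^2\le\frac54R^2$ and, by \eqref{step}, $\|\tilde z_k-z_{k-1}\|^2\le\frac52R^2$. So every $\tilde z_k$ is within $3R$ of $\xs$, and so is their weighted average $x_k$.
\end{proof}

To initialize, take $x_0=0$ and $v=-\nabla f(0)/L$. By \eqref{psi}, $\|v-p^\star\|\le D$, so $\hat\lambda=\hat\lambda(v,1/L)$ satisfies $\|A^\T(\hat\lambda-\ls)\|\le LD$ and $\|A^\T\hat\lambda\|\le3G$. Let $u_0=\Slide^J(v,1/L)$ with $J=\lceil\log_8(3G/(LD))\rceil$. Then $\|A^\T(u_0-\ls)\|\le2LD$, and Proposition~\ref{acc} applies with $R=D$.

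\begin{corollary}
In the strongly convex case, accuracy $\epsilon\le D/2$ is reached with gradient cost $O(\mathsf N)$ and coupling cost $O(\kappa_A(\mathsf N+\log\Gamma))$.
\end{corollary}
\begin{proof}
With $\lambda=\ls$, \eqref{breg} and \eqref{gap} give $\frac\mu2\|x_k-\xs\|^2\le5LR^2/k^2$. For $k=\lceil\sqrt{40\kappa_f}\rceil$, the pair $(x_k,u_k)$ therefore satisfies the hypotheses of Proposition~\ref{acc} with $R/2$. Restart $\lceil\log_2(D/\epsilon)\rceil$ times.
\end{proof}

The next lemma converts a bound on $\hat F$ into a bound on $\Sub_{\mathsf C}$.

\begin{lemma}\label{round}
Suppose $\hat F(v)-F^\star\le LD^2$. With $J+1$ calls of $\Slide$ we can find $\tilde z$ such that
\[
\Sub_{\mathsf C}(\tilde z)\le\hat F(v)-F^\star+8^{-J}\rho^2\mu_A^2/L .
\]
\end{lemma}
\begin{proof}
By \eqref{env}, $\hat\lambda=\hat\lambda(v,1/L)$ satisfies $\|A^\T\hat\lambda\|\le G+3LD\le\rho\mu_A$. Thus $\|\hat\lambda\|\le\rho$, and $u=\Slide^J(v,1/L)$ satisfies $\|u-\hat\lambda\|\le8^{-J}\rho$. Call $\Slide(v,1/L,u)$ and apply Lemma~\ref{slide}(b) with $z=v$, $g=0$ and $x=\prox_{H/L}(v)$. Together with \eqref{psi}, this gives
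\[
f(\tilde z)+\ell(\tilde z,\lambda)\le\hat F(v)+\tfrac\beta L\big(\|u-\lambda\|^2-\|u^+-\lambda\|^2\big).
\]
For $\|\lambda\|\le\rho$, the bracket is at most $2\|u-u^+\|\,\|u-\lambda\|\le12\cdot8^{-J}\rho^2$ by Lemma~\ref{slide}(a).
\end{proof}

\begin{corollary}
In the convex case, accuracy $\epsilon\le LD^2$ is reached with gradient cost $O(\mathsf N)$ and coupling cost $O(\kappa_A(\mathsf N+\log\Gamma))$.
\end{corollary}
\begin{proof}
Take $k=\lceil4\mathsf N\rceil$, $g=\nabla f(x_k)$, $v=x_k-g/L$ and $\hat\lambda=\hat\lambda(v,1/L)$. By \eqref{psi}, \eqref{gap} and \eqref{env},
\[
\hat F(v)=f(x_k)+\ell(x_k,\hat\lambda)-\tfrac1{2L}\|g+A^\T\hat\lambda\|^2\le F^\star+\tfrac5{16}\epsilon+\tfrac1{32}(\hat F(v)-F^\star).
\]
Thus $\hat F(v)-F^\star\le\epsilon/2$. Apply Lemma~\ref{round} with $J=\lceil\log_8(2\Gamma^2\mathsf N^2)\rceil$. The initialization fits within the stated cost because $G\le\rho\mu_A$.
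\end{proof}

\subsection{Non-convex case}
Here each subproblem inherits the preceding multiplier, and its error is charged to the movement of the iterates.

\begin{algo}\label{nc}
Let $\eta=1/(2L)$ and $x_0=0$. For $k=0,\dots,N-1$, put $v_k=x_k-\eta\nabla f(x_k)$ and $x_{k+1}=v_k-\eta A^\T\lambda_k$. Here $\lambda_0=\Slide^J(v_0,\eta)$ with $J=\lceil\log_8(12\Gamma)\rceil$. For $k\ge1$, $\lambda_k$ is the output $\tilde\lambda$ of $\Slide(v_k,\eta,\lambda_{k-1})$. Define
\[
e_0=D/8,\qquad e_k=\tfrac18\big(e_{k-1}+\tfrac32\|x_k-x_{k-1}\|\big),
\]
and return an $x_k$ that minimizes $\|x_{k+1}-x_k\|+e_k$.
\end{algo}

\begin{theorem}
The output of Algorithm~\ref{nc} satisfies $\Sub_{\mathsf{NC}}\le\sqrt{50L\Delta/N}$. Its gradient cost is $N$, and its coupling cost is $O(\kappa_A(N+\log\Gamma))$.
\end{theorem}
\begin{proof}
The point $\mathcal T(x)$ minimizes $f(x)+\ip{\nabla f(x)}{\cdot-x}+L\|\cdot-x\|^2+H$. By smoothness, for every $p$,
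\begin{equation}\label{desc}
F(\mathcal T(x))+\tfrac L2\|\mathcal T(x)-x\|^2\le F(p)+\tfrac{3L}2\|p-x\|^2 .
\end{equation}
Let $r_k=\|\mathcal T(x_k)-x_k\|$. Taking $x=p=0$ gives $r_0\le D$, so $\eta\|A^\T\hat\lambda(v_0,\eta)\|\le\eta G+D\le\frac32\Gamma D$. Hence the inequality
\[
\|x_{k+1}-\mathcal T(x_k)\|=\eta\|A^\T(\lambda_k-\hat\lambda(v_k,\eta))\|\le e_k
\]
holds for $k=0$ by \eqref{repeat}. It follows for all $k$ by induction, using Lemma~\ref{slide}(a), the nonexpansiveness of $\eta A^\T\hat\lambda(\cdot,\eta)$, and $\|v_k-v_{k-1}\|\le\frac32\|x_k-x_{k-1}\|$.

Consequently $e_k\le\frac5{16}e_{k-1}+\frac3{16}r_{k-1}$. For the vectors $e,r\in\R^N$ this gives $11\|e\|\le2D+3\|r\|$. Next, sum \eqref{desc} over $x=x_k$, with $p=0$ for $k=0$ and $p=\mathcal T(x_{k-1})$ otherwise. We obtain $\|r\|^2\le D^2+3\|e\|^2$, so $\|r\|\le D+2\|e\|$. The two inequalities imply $\|e\|\le D$ and $\|r\|\le3D$.

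The quantity minimized by the algorithm lies in $[r_k,r_k+2e_k]$. The selected index therefore has $r_k\le5D/\sqrt N$.
\end{proof}

\section{Lower bounds}\label{sec:lower}
\subsection{Algorithm class}\label{sec:span}
A \emph{linear span algorithm} maintains subspaces $\mathcal X\subset\R^n$ and $\mathcal Y\subset\R^m$, initially $\{0\}$ and $\operatorname{span}\{b\}$. In each call it chooses $x\in\mathcal X$ or $y\in\mathcal Y$. It then adjoins $\nabla f(x)$ or $A^\T y$ to $\mathcal X$, or adjoins $Ax$ or $\prox_{\gamma h}(y)$, for any $\gamma>0$, to $\mathcal Y$. Its output lies in $\mathcal X$. This is the model of \cite{ZCZW} with the calls counted individually. Costs are worst-case over the problem class. All methods in this paper are of this type.

For $h=0$, $b=0$ and $A=\mu_AI$, coupling calls reveal no new direction. The bounds $\Omega(\mathsf N)$ on the gradient cost are then the classical lower bounds for unconstrained minimization: see \cite[Theorems 2.1.7 and 2.1.13]{Nes} and \cite[Theorem 1]{CDHS}. In the unconstrained case $\|\nabla f(0)\|\le LD\le G$ holds automatically. It remains to bound the coupling cost.

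\subsection{The construction of hard instances}
Let $x=(x[1],\dots,x[d])$ with $x[i]\in\R^2$, and let $\alpha>0$. Define
\[
A=I_d\otimes\frac1{\sqrt2}\begin{pmatrix}L_A&\mu_A\\L_A&-\mu_A\end{pmatrix},\qquad b=(\alpha,0,\dots,0),\qquad h=\mathbb I_S,
\]
\[
S=\{y\in\R^{2d}:\ y_1=0,\quad y_{2i}=y_{2i+1}\le\alpha\ \ (1\le i<d),\quad y_{2d}\le\alpha\}.
\]
The singular values of $A$ are $L_A$ and $\mu_A$. The feasible points are parametrized by $t_0=1$ and $t_1,\dots,t_d\le1$ through
\begin{equation}\label{param}
Ax=\alpha(t_0,t_1,t_1,t_2,\dots,t_{d-1},t_d),\qquad x[i]=\frac\alpha{\sqrt2}\Big(\frac{t_{i-1}+t_i}{L_A},\ \frac{t_{i-1}-t_i}{\mu_A}\Big).
\end{equation}
The function $f$ will be a sum of quadratic forms in the individual blocks, so $\nabla f(0)=0$. We always choose $\alpha$ so that $\|\xs\|=D$.

\begin{lemma}\label{chain}
If some coupling oracle is called at most $N$ times, the output has $x[i]=0$ for all $i\ge N+2$.
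\end{lemma}
\begin{proof}
Order the coordinates of the two spaces as $y_1,x[1],y_2,y_3,x[2],y_4,\dots$, and consider the shortest initial segment that supports $\mathcal X$ and $\mathcal Y$. It starts as $\{y_1\}$. The maps $\nabla f$, $A$ and $A^\T$ act within blocks. The projection onto $S$ acts separately on the pairs $(y_{2i},y_{2i+1})$ and fixes zero. So a call extends the segment by at most one item. Only $A^\T$ can add $x[i]$, only $A$ can add $y_{2i}$, and only the projection can add $y_{2i+1}$. Reaching $x[N+2]$ takes at least $N+1$ calls of each.
\end{proof}

\subsection{Strongly convex case}
\begin{theorem}\label{lbsc}
If an algorithm guarantees $\|x-\xs\|\le\epsilon$ with at most $N$ calls to some coupling oracle, then $\epsilon\ge q^{N+1}D$.
\end{theorem}
\begin{proof}
Take $f(x)=\frac12\sum_i(\mu\,x[i]_1^2+L\,x[i]_2^2)$. On \eqref{param}, it is proportional to
\[
\sum_{i=1}^d\big[(t_{i-1}+t_i)^2+\chi^2(t_{i-1}-t_i)^2\big].
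\]
Since $q+q^{-1}=2(\chi^2+1)/(\chi^2-1)$, the stationarity equations are $t_{i-1}+t_{i+1}=(q+q^{-1})t_i$ for $1\le i\le d$, with the convention $t_{d+1}=t_{d-1}$. Their solution $t_i=(q^i+q^{2d-i})/(1+q^{2d})$ satisfies $t_i\le1$, so it is optimal. As $d\to\infty$, the vector $\xs/\alpha$, padded with zeros, converges in $\ell_2$ to a sequence whose blocks form a geometric progression with ratio $q$. The norm of the blocks $i\ge N+2$ of $\xs$ therefore tends to $q^{N+1}D$. Apply Lemma~\ref{chain}.
\end{proof}

Thus $N\ge\log(D/\epsilon)/\log(1/q)-1$, which is $\Omega(\kappa_A\mathsf N)$.

\subsection{Convex case}
We now use the inequalities in $S$. In the continuum limit, our instance minimizes $\int_0^1(t'^2-\frac{\pi^2}4t^2)$ subject to $t(0)=1$ and $t\le1$. The coefficient $\pi^2/4$ is the largest that keeps this problem convex. Identity \eqref{jacobi} below is a discrete form of Jacobi's classical factorization.

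\begin{theorem}\label{lbc}
Let $d\ge\max\{N+2,\kappa_A\}$ and $d_0\ge1$ be integers, and let $\vartheta=\pi/(2(d+d_0))$. If an algorithm guarantees $\Sub_{\mathsf C}\le\epsilon$ with at most $N$ calls to some coupling oracle, then
\[
\epsilon\ge\frac{1-\cos\vartheta}{4+2\kappa_A^2/d_0^2}\,\kappa_A^2LD^2 .
\]
\end{theorem}
\begin{proof}
Put $\sigma_i=\sin((i+d_0)\vartheta)$ and $\zeta=L/(4\mu_A^2+2L_A^2/d_0^2)$. With $y=Ax$, define
\[
f(x)=\zeta\sum_{i=1}^d\frac{(\sigma_iy_{2i-1}-\sigma_{i-1}y_{2i})^2}{\sigma_{i-1}\sigma_i}.
\]
This function is convex. Since $1\le\sigma_i/\sigma_{i-1}\le1+1/d_0$, the norm of its $i$th Hessian block is
\[
\zeta\Big[4\mu_A^2+(L_A^2+\mu_A^2)\frac{(\sigma_i-\sigma_{i-1})^2}{\sigma_{i-1}\sigma_i}\Big]\le L .
\]
We have $\sigma_{i-1}+\sigma_{i+1}=2\sigma_i\cos\vartheta$ and $\sigma_{d-1}=\sigma_d\cos\vartheta$. Hence, for every $t\in\R^{d+1}$,
\begin{equation}\label{jacobi}
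\sum_{i=1}^d\frac{(\sigma_it_{i-1}-\sigma_{i-1}t_i)^2}{\sigma_{i-1}\sigma_i}=\Big(\frac{\sigma_1}{\sigma_0}-\cos\vartheta\Big)t_0^2+E(t),
\end{equation}
where $E(t)=\sum_{i=1}^d[(t_{i-1}^2+t_i^2)\cos\vartheta-2t_{i-1}t_i]$. On points of the form \eqref{param}, $f$ thus equals $\zeta\alpha^2E(t)$ plus a constant.

All partial derivatives of $E$ at $t=\mathbf 1$ are negative, so $t=\mathbf 1$ is optimal. It has $E(\mathbf 1)=-2d(1-\cos\vartheta)$ and $D^2=2d\alpha^2/L_A^2$.

Now impose $t_0=1$ and $t_d=0$, and drop the inequalities. The stationarity equations give the minimizer $\hat t_i=\sin((d-i)\vartheta)/\sin(d\vartheta)$. Let $\hat x$ be the corresponding point. The form $E$ is invariant under reversal of $t$, and \eqref{jacobi} applied to the reversal of $\hat t$ shows that $E(\hat t)\ge0$. Therefore
\begin{equation}\label{hatgap}
f(\hat x)-F^\star\ge2d\zeta\alpha^2(1-\cos\vartheta)=\zeta L_A^2D^2(1-\cos\vartheta).
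\end{equation}
Also $0\le\hat t_i\le1$, $|\hat t_{i-1}-\hat t_i|\le\pi/(2d)$ and $d\ge\kappa_A$. So $\|\hat x\|\le2D$, and $\|\nabla f(\hat x)\|\le2LD\le\rho\mu_A$.

The output $x$ may be infeasible, but $(Ax)_{2d}=0$ by Lemma~\ref{chain}. Let $Ax'$ be the projection of $Ax$ onto the affine set $\{y:y_1=\alpha,\ y_{2i}=y_{2i+1}\ (1\le i<d)\}$, which contains $b+S$. Then $(Ax')_{2d}=0$, so $\ip{\nabla f(\hat x)}{x'-\hat x}=0$. By convexity,
\[
f(x)\ge f(\hat x)+\ip{\nabla f(\hat x)}{x-x'}\ge f(\hat x)-\rho\operatorname{dist}(Ax-b,S).
\]
Hence $\Sub_{\mathsf C}(x)\ge f(\hat x)-F^\star$, and \eqref{hatgap} completes the proof.
\end{proof}

The choice $d_0=d=\max\{N+2,\lceil\kappa_A\rceil\}$ gives $N=\Omega(\kappa_A\mathsf N)$ once $\epsilon/(LD^2)$ is below a universal constant. The choice $d=N+2$, $d_0=\lceil\sqrt d\rceil$ gives
\begin{equation}\label{pilower}
\epsilon\ge(1-o(1))\frac{\pi^2}{32}\frac{\kappa_A^2LD^2}{N^2}\qquad(N\to\infty).
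\end{equation}

\subsection{Non-convex case}
We check that the instance of \cite[Section 4.4]{ZCZW} remains hard when gradients are free. Let $m_0=\lfloor(\kappa_A+1)/2\rfloor$. For each $d$, that instance has variables $x_{ij}$ with $i\le2m_0$ and $j\le d$. Its constraints are $x_{ij}=x_{i+1,j}$, and their matrix has condition number at most $\kappa_A$. Its objective is $L$-smooth and has the following properties.
\begin{enumerate}
\item $f(0)-\inf_{\R^n}f\le\Delta$. In particular, $\|\nabla f(0)\|\le LD\le G$.
\item If $x_{id}=0$ for all $i$, then $\Sub_{\mathsf{NC}}(x)\ge c_1\sqrt{L\Delta/d}$, with $c_1>0$ universal.
\item If $x_{ij}=0$ and $\partial f/\partial x_{ij}\ne0$, then $i\le m_0$, and either $j=1$ or $x_{i+m_0,j-1}\ne0$.
\end{enumerate}
Give the variable $x_{ij}$ and the row $x_{ij}-x_{i+1,j}$ the level $i+(j-1)m_0$. By property 3, a gradient call creates no new highest level above $m_0$. Neither does $A$ or the proximal operator, and $A^\T$ raises the highest level by at most one. After $N$ products with $A^\T$, all levels reached are at most $m_0+N$. Property 2 with $d=\lceil N/m_0\rceil+2$ now gives $N=\Omega(\kappa_AL\Delta/\epsilon^2)$.

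\subsection{The additive logarithm}
\begin{proposition}\label{logs}
Under the assumptions of Theorem~\ref{main}(a), the coupling cost is $\Omega(\kappa_A\log\Gamma)$.
\end{proposition}
\begin{proof}
The preceding bounds are all $\Omega(\kappa_A)$, so we may assume that $\Gamma$ exceeds a large constant. Put $q_0=(\kappa_A-1)/(\kappa_A+1)$, so that $\log(1/q_0)\le3/\kappa_A$. Let $h=\mathbb I_{\{0\}}$. Both matrices below have singular values in $\frac{L_A+\mu_A}2[1-q_0,1+q_0]=[\mu_A,L_A]$.

\emph{Strongly convex and non-convex cases.} Let $d=\lfloor\frac{\kappa_A}6\log(\Gamma/\sqrt3)\rfloor$, $n=3d$ and $b=0$. Put $(Ax)_i=\frac{L_A+\mu_A}2(x_i-q_0x_{i+1})$ for $i<n$. The kernel of $A$ is spanned by $(q_0^{-i})_{i\le n}$. Let $a$ be a multiple of this vector with all entries after the first $d$ set to zero, and let $f(x)=\frac L2\|x-a\|^2$.

With $\Pi$ the projection onto the kernel, $\xs=\Pi a$ and $\|\xs\|\ge q_0^{2d}\|a\|/\sqrt3$. Scale $a$ so that $\|\xs\|=D$. Then $\|\nabla f(0)\|\le G$ and $F(0)-F^\star=LD^2/2$, so the instance belongs to both classes. After at most $d$ products with $A^\T$, the last $d$ entries of the output vanish. Hence $\|x-\xs\|\ge D/\sqrt3$, and
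\[
\Sub_{\mathsf{NC}}(x)=L\|(I-\Pi/2)(x-\xs)\|\ge LD/(2\sqrt3).
\]

\emph{Convex case.} Let $f=0$ and $A=\frac{L_A+\mu_A}2(I-q_0Z)$, where $Z$ is the lower shift on $\R^n$. Let $b$ be a multiple of the first unit vector, so that $\xs$ is proportional to $(q_0^i)_{i\le n}$. After $N$ products with $A$, the output is supported on the first $N+1$ entries. Moreover $\Sub_{\mathsf C}(x)\ge\rho\mu_A\|x-\xs\|$. Letting $n\to\infty$ gives $LD^2\ge\epsilon\ge\rho\mu_ADq_0^{N+1}$, that is, $N+1\ge\frac{\kappa_A}3\log\Gamma$.
\end{proof}

This completes the proof of Theorem~\ref{main}(a) and of the lower bounds in Theorem~\ref{main}(b).

\section{Refined upper bounds with exact constants}\label{sec:exact}
Throughout this section $f$ is convex and $\kappa_A\ge2$. A ring denotes the deviation from a starred reference value, as in $\mathring p=p-p^\star$.

\subsection{A lossless lifting}
O'Connor and Vandenberghe \cite{OV} complete a matrix to one with orthogonal rows in order to view primal--dual methods as Douglas--Rachford splitting. We use a completion with two extra blocks, which also exposes the dual curvature $\mu_A^2/L$. For a parameter $c>0$, define
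\[
C_1=\big(\tfrac cL(AA^\T-\mu_A^2I)\big)^{1/2},\qquad C_2=\big((1+\tfrac cL)(L_A^2I-AA^\T)\big)^{1/2},\qquad K=[A\ \ C_1\ \ C_2],
\]
and $M=\kappa_A^2L+(\kappa_A^2-1)c$. Then
\begin{equation}\label{KK}
KK^\T=\tfrac{M\mu_A^2}LI,\qquad \tfrac1cC_1^2+\tfrac1MKK^\T=\tfrac1LAA^\T .
\end{equation}
For $\bp=(p,p',p'')$ and $\bz$ in $\R^{n+2m}$, put
\[
\Psi(\bp)=\psi(p)+\tfrac c2\|p'\|^2+\mathbb I_{\{0\}}(p''),\qquad \mathcal H(\bz)=h(K\bz-b),
\]
\[
\mathcal P(\bp,\bz)=\Psi(\bp)+\mathcal H(\bz)+\tfrac M2\|\bp-\bz\|^2 .
\]

\begin{lemma}\label{lift}
Let $\bp^\star=(p^\star,-C_1\ls/c,0)$, $\bs^\star=-K^\T\ls$ and $\bz^\star=\bp^\star+\bs^\star/M$. Then $\bs^\star\in\partial\Psi(\bp^\star)$, $-\bs^\star\in\partial\mathcal H(\bz^\star)$ and $\mathcal P(\bp^\star,\bz^\star)=F^\star$. Moreover, $\hat F(p)\le\mathcal P(\bp,\bz)$ for all $\bp$ and $\bz$.
\end{lemma}
\begin{proof}
The first inclusion holds block by block. By \eqref{KK}, $K\bz^\star=Ap^\star-AA^\T\ls/L=A\xs$, which gives the second. Again by \eqref{KK},
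\[
\mathcal P(\bp^\star,\bz^\star)=\psi(p^\star)+\tfrac1{2L}\|\gs\|^2+H(\xs)=F^\star .
\]
Finally, insert $\mathcal H(\bz)\ge\ip{K\bz}\lambda-\varphi(\lambda)$ in $\mathcal P$ and minimize over $\bz,p',p''$. The result is $\psi(p)+\ell(p,\lambda)-\frac1{2L}\|A^\T\lambda\|^2$, whose maximum over $\lambda$ is $\hat F(p)$.
\end{proof}

\noindent\textbf{Implementation.}
The square roots are never computed. Every lifted vector below has the form $\bv=(v,C_1\nu_1,C_2\nu_2)$, and we store $v,\nu_1,\nu_2,A^\T\nu_1,A^\T\nu_2$. Proximal steps in the last two blocks of $\Psi$ are scalar multiplications. With $\varsigma=M\mu_A^2/L$ and $r=K\bv-b$, \eqref{KK} gives
\[
\prox_{\gamma\mathcal H}(\bv)=\bv-(A^\T\nu,C_1\nu,C_2\nu),\qquad \nu=\big(r-\prox_{\gamma\varsigma h}(r)\big)/\varsigma,
\]
and
\[
K\bv=A\big(v+\tfrac cLA^\T\nu_1-(1+\tfrac cL)A^\T\nu_2\big)-\tfrac cL\mu_A^2\nu_1+(1+\tfrac cL)L_A^2\nu_2 .
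\]
So one proximal step for $\mathcal H$ costs one call to each coupling oracle.

\subsection{One gradient in place of a proximal step}
By \eqref{psi}, a gradient call evaluates the proximal operator of $\psi$, but only with step $1/L$. The following procedure imitates any other step.

\begin{algo}[Substitute for $\prox_{\gamma\phi}(v)$]\label{sub}
Let $\phi$ be proper, closed and convex, and suppose that $\prox_{\hat\gamma\phi}$ is available. The procedure keeps in memory a pair $(P,Q)$ with $Q\in\partial\phi(P)$. Put $a=\max\{\gamma/\hat\gamma-1,0\}$ and $a'=\max\{\hat\gamma/\gamma-1,0\}$, and compute
\[
y=\frac{v+aP+\gamma a'Q}{1+a},\qquad P^+=\prox_{\hat\gamma\phi}(y),\qquad Q^+=\frac{y-P^+}{\hat\gamma}.
\]
Return $p=P^++a(P^+-P)$ and $s=Q^++a'(Q^+-Q)$, and store $(P^+,Q^+)$.
\end{algo}

Fix $s^\star\in\partial\phi(p^\star)$ and define the nonnegative convex functions
\[
B(P)=\phi(P)-\phi(p^\star)-\ip{s^\star}{P-p^\star},\qquad B'(Q)=\phi^*(Q)-\phi^*(s^\star)-\ip{p^\star}{Q-s^\star}.
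\]
The next estimate is of the ``off-by-one'' type used in \cite{LRP}.

\begin{lemma}\label{sublem}
The output of Algorithm~\ref{sub} satisfies $p+\gamma s=v$ and
\[
\ip{\mathring p}{\mathring s}\ge(1+a)B(P^+)-aB(P)+(1+a')B'(Q^+)-a'B'(Q).
\]
\end{lemma}
\begin{proof}
The identity follows from $\gamma(1+a')=\hat\gamma(1+a)$. Since $aa'=0$,
\[
\ip{\mathring p}{\mathring s}=\ip{P^+-p^\star}{Q^+-s^\star}+a\ip{P^+-P}{Q^+-s^\star}+a'\ip{P^+-p^\star}{Q^+-Q}.
\]
The first term equals $B(P^+)+B'(Q^+)$ by Fenchel's equality. For the other two, use $Q^+-s^\star\in\partial B(P^+)$ and $P^+-p^\star\in\partial B'(Q^+)$.
\end{proof}

A \emph{substitute step} in the lifted space applies Algorithm~\ref{sub} to the first block and the exact proximal operator to the other two. Given $\bv$ and $\gamma$, it returns $(\bp,\bs)$ with $\bp+\gamma\bs=\bv$.

\subsection{Strongly convex case}
Take $c=(1/\mu-1/L)^{-1}=L/(\kappa_f-1)$, so that $M=c(\chi^2-1)$. Since $\psi^*$ is $(1/c)$-smooth, $\psi_0=\psi-\frac c2\|\cdot\|^2$ and $\Psi_0=\Psi-\frac c2\|\cdot\|^2$ are convex. A gradient call at $y$ yields
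\[
P=y-\nabla f(y)/L,\qquad Q=\nabla f(y)-cP\in\partial\psi_0(P),\qquad P+\tfrac1{L+c}Q=\tfrac L{L+c}y .
\]
Thus Algorithm~\ref{sub} applies to $\psi_0$ with $\hat\gamma=1/(L+c)=1/(c\kappa_f)$, at the cost of one gradient call. We combine it with a scaled Peaceman--Rachford iteration; compare \cite{GB,BR}.

\begin{algo}\label{pr}
Let $\gamma=1/(c\chi)$ and $\bv_0=0$, and fill the memory by a gradient call at $0$. For $k\ge0$, obtain $(\bp_k,\bfe_k)$ by a substitute step for $\prox_{\gamma\Psi_0}(\bv_k)$. From the first blocks, form $x_k=(1+c/L)p_k+e_k/L$. Then set
\[
\bv_{k+1}=\frac{\chi-1}\chi\big(2\prox_{(\chi/M)\mathcal H}-I\big)\Big(\frac\chi{\chi+1}(\bp_k-\gamma\bfe_k)\Big).
\]
\end{algo}

\begin{theorem}\label{ubsc}
Let $\kappa_A\ge2$ and $\kappa_f\ge4$. Algorithm~\ref{pr} computes $x_k$ with gradient cost $k+2$ and coupling cost $k$, and
\[
\|x_k-\xs\|\le5\chi\,(D+G/L)\,q^k .
\]
\end{theorem}
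\begin{proof}
Put $\bfe^\star=\bs^\star-c\bp^\star\in\partial\Psi_0(\bp^\star)$ and $\bv^\star=\bp^\star+\gamma\bfe^\star=\frac{\chi-1}\chi\bp^\star+\gamma\bs^\star$. From $M=c(\chi^2-1)$ we get
\[
\tfrac\chi{\chi+1}(\bp^\star-\gamma\bfe^\star)=\bz^\star-\tfrac\chi M\bs^\star,\qquad \tfrac{\chi-1}\chi\big(\bz^\star+\tfrac\chi M\bs^\star\big)=\bv^\star .
\]
By Lemma~\ref{lift}, the starred values therefore satisfy the update. Reflected proximal operators are nonexpansive, so $\|\mathring\bv_{k+1}\|\le q\|\mathring\bp_k-\gamma\mathring\bfe_k\|$.

Let $B_k$ and $B_k'$ be the values of $B$ and $B'$ at the memory before step $k$, and put
\[
V_k=\|\mathring\bv_k\|^2+4\gamma(aB_k+a'B'_k).
\]
We have $\|\mathring\bp_k-\gamma\mathring\bfe_k\|^2=\|\mathring\bv_k\|^2-4\gamma\ip{\mathring\bp_k}{\mathring\bfe_k}$. Lemma~\ref{sublem} in the first block and monotonicity in the other two give
\begin{equation}\label{prstep}
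\|\mathring\bp_k-\gamma\mathring\bfe_k\|^2+4\gamma\big((1+a)B_{k+1}+(1+a')B'_{k+1}\big)\le V_k .
\end{equation}
Our assumptions imply
\[
1+\max\{a,a'\}=\frac\chi{\min\{\kappa_A^2,\kappa_f\}}\le\frac\chi4\le\frac1{1-q^2}.
\]
Hence $a\le q^2(1+a)$ and $a'\le q^2(1+a')$. Multiplying \eqref{prstep} by $q^2$ gives $V_{k+1}\le q^2V_k$.

Both vectors $\mathring\bp_k\pm\gamma\mathring\bfe_k$ have norm at most $\sqrt{V_k}$, and so do $\mathring\bp_k$ and $\gamma\mathring\bfe_k$. Since $\xs=(1+c/L)p^\star+e^\star/L$,
\[
\|x_k-\xs\|\le\frac{\kappa_f+\chi}{\kappa_f-1}\sqrt{V_k}\le\tfrac43\kappa_Aq^k\sqrt{V_0}.
\]
It remains to bound $V_0$. Let $R=D+G/L$, so that $\|\gs\|\le LR$ and $\|p^\star\|\le2R$. Each of $\|C_1\ls\|/c$ and $\gamma\|\bs^\star\|$ is at most $\|\gs\|/\sqrt{cL}\le\sqrt{\kappa_f}R$. Hence $\|\bv^\star\|\le3\sqrt{\kappa_f}R$. The initial memory $(P,Q)$ satisfies $B_0+B_0'\le\ip{P-p^\star}{\nabla f(0)-\gs}\le LD^2$, so it contributes at most $\gamma\chi LD^2\le\kappa_fR^2$. Thus $V_0\le10\kappa_fR^2$, and the claim follows.
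\end{proof}

Theorems~\ref{lbsc} and~\ref{ubsc} give the first row of Table~\ref{tab}. Some lower bound on $\kappa_A$ is needed here, because no method has an asymptotic factor below $1-\kappa_f^{-1/2}$ per gradient call \cite{DT}.

\subsection{Convex case}
Fix $\delta\in(0,1)$ and take $c=\delta L$, so that $4L\le M\le(1+\delta)\kappa_A^2L$. By Proposition~\ref{acc} and \eqref{breg}, $O(\kappa_A/\delta)$ steps of Algorithm~\ref{outer} produce $y_0$ and $\lambda_0$ with
\begin{equation}\label{warm}
\|y_0-\xs\|\le3D,\qquad \|\nabla f(y_0)-\gs\|\le\delta LD/3,\qquad \|A^\T(\lambda_0-\ls)\|\le\delta LD .
\end{equation}
The cost of this phase does not depend on $\epsilon$. We use Algorithm~\ref{sub} with $\phi=\psi$, $\hat\gamma=1/L$, and initial memory $Q_0=\nabla f(y_0)$, $P_0=y_0-Q_0/L$.

For $N\ge1$, put $\vartheta=\pi/(4N)$, $\sigma_j=\sin j\vartheta$, $\tau_j=\cos j\vartheta$, and
\[
\gamma_j=\frac{\sigma_j}{M\sigma_1},\qquad w_0=1-\tau_1,\qquad w_j=\tau_{j-1}-\tau_{j+1}=2\sigma_1\sigma_j\ \ (0<j<2N),\qquad w_{2N}=\tau_{2N-1}=\sigma_1 .
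\]
The weights of even index sum to one, and so do those of odd index.

\begin{algo}[Reflections in a rotating frame]\label{rot}
Set
\[
\bu_0=(P_0,-C_1\lambda_0/c,0),\qquad X_0=w_0\bu_0/\sigma_1,\qquad Y_0=(A^\T\lambda_0/L,-C_1\lambda_0/c,0).
\]
For $j=1,\dots,2N$, do the following.
\begin{enumerate}
\item Put $\bv_j=\sigma_jX_{j-1}+\tau_jY_{j-1}$.
\item For odd $j$, let $\bu_j=\prox_{\gamma_j\mathcal H}(\bv_j)$. For even $j$, obtain $\bu_j$ by a substitute step for $\prox_{\gamma_j\Psi}(\bv_j)$. In both cases $\bs_j=(\bv_j-\bu_j)/\gamma_j$.
\item If $j<2N$, put $X_j=2\sigma_j\bu_j-X_{j-1}$ and $Y_j=2\tau_j\bu_j-Y_{j-1}$.
\end{enumerate}
Return the first block $\bar p$ of $\bar\bp=\sum_{j\text{ even}}w_j\bu_j$, where the sum includes $j=0$.
\end{algo}

\begin{theorem}\label{ubc}
The loop of Algorithm~\ref{rot} makes $N$ calls to each oracle, and
\[
\hat F(\bar p)-F^\star\le(1+\delta)\big(1+9\delta+10\sigma_1^2\big)\,\frac{\kappa_A^2LD^2}2\,\sin^2\frac\pi{4N}.
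\]
\end{theorem}
\begin{proof}
\emph{Step 1: a reference trajectory.} Let $\bu_j^\star=\bp^\star$ for even $j$ and $\bu_j^\star=\bz^\star$ for odd $j$, and put $\bs_j^\star=M(\bu_{j-1}^\star-\bu_j^\star)=(-1)^j\bs^\star$. By Lemma~\ref{lift}, $\bs_j^\star$ is a subgradient at $\bu_j^\star$ of the function used in step $j$. For $0\le j<2N$, define
\[
\sigma_1X_j^\star=(1-\tau_{j+1})\bu_j^\star-(1-\tau_j)\bu_{j+1}^\star,\qquad \sigma_1Y_j^\star=\sigma_{j+1}\bu_j^\star-\sigma_j\bu_{j+1}^\star .
\]
Then $X_0^\star=w_0\bp^\star/\sigma_1$ and $Y_0^\star=\bp^\star$. Since $\bu_{j+1}^\star=\bu_{j-1}^\star$, the addition formulas give $X_j^\star+X_{j-1}^\star=2\sigma_j\bu_j^\star$ and $Y_j^\star+Y_{j-1}^\star=2\tau_j\bu_j^\star$ for $0<j<2N$. For $0<j\le2N$ they give
\[
\sigma_jX_{j-1}^\star+\tau_jY_{j-1}^\star=\bu_j^\star+\frac{\sigma_j}{\sigma_1}(\bu_{j-1}^\star-\bu_j^\star)=\bu_j^\star+\gamma_j\bs_j^\star .
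\]
The deviations therefore obey the same linear relations as the iterates.

\emph{Step 2: an energy identity.} For $0<j<2N$, the relation $\sigma_j^2+\tau_j^2=1$ yields
\[
\|\mathring X_j\|^2+\|\mathring Y_j\|^2=\|\mathring X_{j-1}\|^2+\|\mathring Y_{j-1}\|^2-4\gamma_j\ip{\mathring\bu_j}{\mathring\bs_j}.
\]
In the last step $\bv_{2N}=X_{2N-1}$. Put $X_{2N}=\bu_{2N}-X_{2N-1}=-\gamma_{2N}\bs_{2N}$, and define $X_{2N}^\star$ in the same way. Then
\[
\|\mathring X_{2N}\|^2\le\|\mathring X_{2N-1}\|^2-2\gamma_{2N}\ip{\mathring\bu_{2N}}{\mathring\bs_{2N}}.
\]
For all $j\ge1$ we have $\sigma_1X_j=w_j\bu_j-\sigma_1X_{j-1}$. Hence $\sigma_1X_{2N}=\bar\bp-\bar\bz$, where $\bar\bz=\sum_{j\text{ odd}}w_j\bu_j$. Likewise $\sigma_1X_{2N}^\star=\bp^\star-\bz^\star$. Summing and multiplying by $M\sigma_1^2/2$, we obtain
\begin{equation}\label{energy}
\sum_{j=1}^{2N}w_j\ip{\mathring\bu_j}{\mathring\bs_j}+\frac M2\|\bar\bp-\bar\bz-\bp^\star+\bz^\star\|^2\le\frac{M\sigma_1^2}2\big(\|\mathring X_0\|^2+\|\mathring Y_0\|^2\big).
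\end{equation}

\emph{Step 3: the substitute steps.} In this step all indices are even. Let $a_j,a_j'$ be the coefficients used in step $j$, with $a_0=0$. Let $(P_j,Q_j)$ be the memory after that step, and let $u_j,s_j$ be the first blocks of $\bu_j,\bs_j$. Put $\omega_j=w_j(1+a_j)-w_{j+2}a_{j+2}$, omitting the last term for $j=2N$. Then $\sum_j\omega_j=1$ and $\bar p=\sum_j\omega_jP_j$.

We claim that $\omega_j\ge0$. This is clear unless $j<2N$ and $a_{j+2}=L\gamma_{j+2}-1>0$. In that case, $1+a_j\ge L\gamma_j$ and $w_{j+2}\le2\sigma_1\sigma_{j+2}$ give
\[
\omega_j\ge2\sigma_1\sigma_{j+2}-\tfrac{2L}M(\sigma_{j+2}^2-\sigma_j^2)\ge0,
\]
because $\sigma_{j+2}^2-\sigma_j^2\le4\sigma_1\sigma_{j+2}$ and $M\ge4L$.

Next, $a_j'\le1/(L\gamma_j)\le1+a_j'$ for $j\ge2$. So $w_ja_j'\le2M\sigma_1^2/L$ for $2\le j\le2N$, and $w_j(1+a_j')\ge2M\sigma_1^2/L$ for $2\le j<2N$. When we sum Lemma~\ref{sublem} with weights $w_j$, every $B'(Q_j)$ with $j\ge2$ thus has a nonnegative coefficient. Jensen's inequality with weights $\omega_j$ gives
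\begin{equation}\label{first}
\sum_{j\ge2\text{ even}}w_j\ip{\mathring u_j}{\mathring s_j}\ge B(\bar p)-w_0B(P_0)-\tfrac{2M\sigma_1^2}LB'(Q_0).
\end{equation}

\emph{Step 4: function values.} Let $B_\Psi$ and $B_{\mathcal H}$ be defined like $B$, for $\Psi$ at $(\bp^\star,\bs^\star)$ and for $\mathcal H$ at $(\bz^\star,-\bs^\star)$. By Lemma~\ref{lift},
\[
\hat F(\bar p)-F^\star\le\mathcal P(\bar\bp,\bar\bz)-F^\star=B_\Psi(\bar\bp)+B_{\mathcal H}(\bar\bz)+\tfrac M2\|\bar\bp-\bar\bz-\bp^\star+\bz^\star\|^2 .
\]
In an exact proximal step, the inner product of the deviations is at least the corresponding value of $B$. Apply this fact and Jensen's inequality to the odd steps and to the last two blocks of the even steps. With \eqref{energy} and \eqref{first}, we obtain
\begin{equation}\label{final}
\hat F(\bar p)-F^\star\le\tfrac{M\sigma_1^2}2\big(\|\mathring X_0\|^2+\|\mathring Y_0\|^2\big)+w_0B_\Psi(\bu_0)+\tfrac{2M\sigma_1^2}LB'(Q_0).
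\end{equation}
By \eqref{warm}, $\|C_1(\lambda_0-\ls)\|^2/c^2\le\delta D^2$ and $\|P_0-p^\star\|\le3D$. Also $w_0\le\sigma_1^2$ and $p^\star=\xs+A^\T\ls/L$. Hence
\[
\|\mathring X_0\|^2\le10\sigma_1^2D^2,\qquad \|\mathring Y_0\|^2\le\big((1+\delta)^2+\delta\big)D^2\le(1+4\delta)D^2 .
\]
Finally, $B(P_0)+B'(Q_0)=\ip{P_0-p^\star}{Q_0-\gs}\le\delta LD^2$ and $B_\Psi(\bu_0)\le B(P_0)+\frac12\delta^2LD^2$. The last two terms of \eqref{final} thus total at most $\frac52\delta M\sigma_1^2D^2$. The bound $M\le(1+\delta)\kappa_A^2L$ completes the proof.
\end{proof}

\begin{corollary}
In the convex case, $N^\star(\epsilon)=(1+o(1))\frac\pi{4\sqrt2}\kappa_AD\sqrt{L/\epsilon}$ as $\epsilon\to0$.
\end{corollary}
\begin{proof}
Choose the least $N$ for which the bound in Theorem~\ref{ubc} is at most $(1-\delta)\epsilon$. Apply Lemma~\ref{round} to $\bar p$ with additional error $\delta\epsilon$. For a fixed class and fixed $\delta$, this step and \eqref{warm} add $O(\log(1/\epsilon))$ calls. Let $\epsilon\to0$ and then $\delta\to0$ to get the upper bound. The lower bound is \eqref{pilower}.
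\end{proof}

This completes the proof of Theorem~\ref{main}.

\section{Conclusions}
We have determined the gradient and coupling costs of \eqref{prob} up to universal constants in all three settings, which answers the question left in \cite{ZCZW}. In the strongly convex and convex settings we have also found the exact leading term of the iteration complexity. As in \cite{ZCZW}, the lower bounds are proved for linear span algorithms. We have not determined the leading constant in the non-convex case, or when $\kappa_A<2$ or $\kappa_f<4$. The methods of Section~\ref{sec:exact} use one gradient per iteration, and the exact trade-off between the constants of the two costs also remains open.

\begin{thebibliography}{99}\small
\bibitem{AT} A.~Auslender and M.~Teboulle. Interior gradient and proximal methods for convex and conic optimization. \emph{SIAM J. Optim.} 16, 2006.
\bibitem{BR} L.~Brice\~no-Arias and F.~Rold\'an. Optimal leveraging of smoothness and strong convexity for Peaceman--Rachford splitting. arXiv:2601.12190, 2026.
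\bibitem{CDHS} Y.~Carmon, J.~Duchi, O.~Hinder and A.~Sidford. Lower bounds for finding stationary points I. \emph{Math. Program.} 184, 2020.
\bibitem{CSR} L.~Condat, A.~Sadiev and P.~Richt\'arik. A Nesterov-accelerated primal--dual splitting algorithm for convex nonsmooth optimization. arXiv:2604.09245, 2026.
\bibitem{DT} Y.~Drori and A.~Taylor. On the oracle complexity of smooth strongly convex minimization. \emph{J. Complexity} 68, 2022.
\bibitem{GB} P.~Giselsson and S.~Boyd. Linear convergence and metric selection for Douglas--Rachford splitting and ADMM. \emph{IEEE Trans. Automat. Control} 62, 2017.
\bibitem{JDR} U.~Jang, S.~Das Gupta and E.~K.~Ryu. Computer-assisted design of accelerated composite optimization methods: OptISTA. arXiv:2305.15704, 2023.
\bibitem{KB} D.~Kovalev and E.~Borodich. On linear convergence in smooth convex-concave bilinearly-coupled saddle-point optimization: lower bounds and optimal algorithms. arXiv:2411.14601, 2024.
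\bibitem{LOZ} G.~Lan, Y.~Ouyang and Y.~Zhou. Graph topology invariant gradient and sampling complexity for decentralized and stochastic optimization. \emph{SIAM J. Optim.} 33, 2023.
\bibitem{LRP} L.~Lessard, B.~Recht and A.~Packard. Analysis and design of optimization algorithms via integral quadratic constraints. \emph{SIAM J. Optim.} 26, 2016.
\bibitem{LL} J.~Li and X.~Li. Dual acceleration for minimax optimization: linear convergence under relaxed assumptions. arXiv:2505.02115, 2025.
\bibitem{LG} M.~Li and P.~Grigas. Direct spectral acceleration of first-order methods for saddle point problems with bilinear coupling. arXiv:2602.23727, 2026.
\bibitem{LLX} W.~Liu, Q.~Lin and Y.~Xu. A near-optimal method for linearly constrained composite non-convex non-smooth problems. arXiv:2503.22927, 2025.
\bibitem{Nes} Y.~Nesterov. \emph{Lectures on Convex Optimization}. Springer, 2018.
\bibitem{OV} D.~O'Connor and L.~Vandenberghe. On the equivalence of the primal-dual hybrid gradient method and Douglas--Rachford splitting. \emph{Math. Program.} 179, 2020.
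\bibitem{PB} P.~Patrinos and A.~Bemporad. Proximal Newton methods for convex composite optimization. \emph{IEEE Conference on Decision and Control}, 2013.
\bibitem{SCR} A.~Sadiev, L.~Condat and P.~Richt\'arik. A unified primal-dual recipe for accelerating three-operator splitting methods. arXiv:2605.26985, 2026.
\bibitem{Salim} A.~Salim, L.~Condat, D.~Kovalev and P.~Richt\'arik. An optimal algorithm for strongly convex minimization under affine constraints. \emph{AISTATS}, 2022.
\bibitem{SH} H.~Sun and M.~Hong. Distributed non-convex first-order optimization and information processing: lower complexity bounds and rate optimal algorithms. \emph{IEEE Trans. Signal Process.} 67, 2019.
\bibitem{UTDT} M.~Upadhyaya, D.~Berg Thomsen, A.~Dieuleveut and A.~B.~Taylor. An optimal first-order method for smooth and strongly convex composite optimization and its stationary limit. arXiv:2605.22929, 2026.
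\bibitem{ZCZW} Z.~Zhu, F.~Chen, J.~Zhang and Z.~Wen. On the optimal lower and upper complexity bounds for a class of composite optimization problems. arXiv preprint, August 2023.
\end{thebibliography}
\end{document}
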